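# LATENCY AND THE GAIN OF COMPENSATOR REMAINDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bicausal precompensator for an injective real linear system is realized by causal output feedback and a remainder, the latency kernel gives a lower bound on the $\ell^p$ gain of the remainder. We study how far the least gain can exceed this bound. For $1<p<2$, a fixed number $m\ge2$ of inputs and latency indices at most $\nu$, the worst-case ratio has order $\nu^{2/p-1}$ for linear remainders and order $\nu^{1/p-1/2}$ for nonlinear ones. For postcompensators of injective $2\times2$ systems, nonlinear feedback can lower the least peak gain by a factor of order $\sqrt{\nu/\ln\nu}$, and never by more than order $\sqrt\nu$.

## 1. Introduction.

The theory of dynamic output feedback of Hammer and Heymann [1981] rests on the latency kernel of a system, the module of inputs that produce no output before time zero. By their Theorem 5.2, a linear map factors causally over the system exactly when it, too, produces no output before time zero on these inputs. By their Theorem 7.2, each bicausal precompensator of an injective system can be replaced by causal feedback and a "remainder" whose dynamic order is at most the sum of the latency indices $\nu_1\ge\dots\ge\nu_m$. Their Theorem 7.9 shows that this sum cannot be lowered. Stability questions were taken up later (see, e.g., Hammer [1983] and Kučera [1998]).

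With the order settled, the natural strengthening concerns the gain. One would like a map that is *small* on the latency kernel to factor up to a remainder that is *small* on all inputs. Feedback cannot act on an input that it has not yet seen, so the gain on the latency kernel, which we call the *latent gain*, bounds the gain of every remainder from below. For precompensators the bound is exact in $\ell^2$, by commutant lifting (Sarason [1967], Sz.-Nagy and Foias [1968]). It is also exact in $\ell^\infty$, by the duality familiar from Dahleh and Pearson [1987].

We show that for $1\le p<2$ this strengthening fails by a power of the spread $\delta=\nu_1-\nu_m$, and we find the exact power. Every injective system with $\delta\ge1$ has a precompensator for which the latent gain, the least nonlinear remainder gain and the least linear remainder gain have the respective orders

$$\delta^{1-1/p},\qquad \delta^{1/2},\qquad \delta^{1/p}\qquad(1<p<2,\ m\text{ fixed}).$$

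Remainders of any dynamic order are allowed here, and they may vary with time. Both gaps are as large as possible, up to constants if $\nu_m\le\nu_1/2$ and up to a factor $\ln(\nu_m+2)$ in general. The same holds for $p=1$, except for a factor $\sqrt{\ln2\delta}$ in the statements on nonlinear remainders. The phenomenon is a multivariable one. With a single input the question is a finite form of the Nehari problem on $\ell^p$ (see Arnold, Le Merdy and Zadeh [2024]). The loss is then at most logarithmic, and we do not pursue it.

The construction also bears on the comparison of linear and nonlinear control. Nonlinear controllers do not improve the optimal $\ell^2$ gain of a linear time invariant plant (Khargonekar and Poolla [1986]). For the peak gain, Dahleh and Shamma [1992] proved the same in special cases, using a Hankel-type lower bound of which the latent gain is a counterpart. Stoorvogel [1995] showed that a strict improvement is possible in general. In static decision problems affine policies can lose a factor close to the square root of the dimension (Bertsimas and Goyal [2012]), but there the number of channels grows. We know of no earlier example of an unbounded ratio of peak gains with a fixed number of channels. For postcompensator remainders we obtain the ratio $\sqrt{\nu_1/\ln\nu_1}$ with two channels, and we show that the exponent $1/2$ is optimal.

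Several tools are borrowed. The examples use the complementary sequences of Golay [1961] and Shapiro (see Rudin [1959]). The nonlinear remainder follows the point of least norm in a shrinking set, an idea from the chasing of nested convex bodies (see Bubeck et al. [2020]). It is estimated by the dyadic device of Rademacher and Menshov. The peak gain controller is a potential function strategy of the kind used in balancing games (Spencer [1977]).

Section 2 contains the definitions and the two exact cases. Upper bounds are derived in §3 and shown to be tight in §4. Postcompensators are the subject of §5.

## 2. Latency kernels, remainders and gain.

Let $U=\mathbb R^m$, with natural basis $e_1,\dots,e_m$, and let $Y$ be a finite dimensional real space. The space $\Lambda U$ consists of the series $u=\sum_{t\ge t_0}u_tz^{-t}$ with $u_t\in U$ and $t_0$ arbitrary. The least $t$ with $u_t\neq0$ is denoted $\operatorname{ord}u$, and $\Omega^-U$ is the set of series of order at least $0$. We put $\pi^-u:=\sum_{t<0}u_tz^{-t}$. The norm $\|u\|_p$ is taken over all times and all coordinates, and throughout

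$$\theta:=\frac1p-\frac12 .$$

A map $\phi$ between such spaces, linear or not, is *causal* if $\phi(u)_t$ depends only on the $u_s$ with $s\le t$. We write $\operatorname{gain}_p\phi$ for the least $c\le\infty$ such that $\|\phi(u)\|_p\le c\|u\|_p$ whenever $\|u\|_p<\infty$. A *transfer map* is multiplication by a matrix of scalar series. It is *FIR* if its entries are polynomials in $z^{-1}$, and *bicausal* if it is causal with a causal inverse. It is an *i/o map* if its entries have positive order.

We use the following from Hammer and Heymann [1981, Theorem 5.2 and §6].

**THEOREM 2.1.** *Let $F$ and $h$ be transfer maps defined on $\Lambda U$.*

(i) *There is a causal transfer map $g$ with $h=gF$ if and only if $\ker\pi^-F\subset\ker\pi^-h$.*

(ii) *If $F$ is an injective i/o map with latency indices $\nu_1\ge\dots\ge\nu_m\ge0$, then for some bicausal $B$*

$$\ker\pi^-F=B\operatorname{diag}(z^{\nu_1+1},\dots,z^{\nu_m+1})\,\Omega^-U.\tag{2.2}$$

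In §§2 and 3, $F:\Lambda U\to\Lambda Y$ is an injective i/o map and $h:\Lambda U\to\Lambda U$ is a causal transfer map. We set

$$N:=\nu_1+1,\qquad\delta:=\nu_1-\nu_m,\qquad\Delta:=\ker\pi^-F,\qquad X:=\pi^-\Delta,\qquad\mathscr N_t:=z^{-t-1}\Delta .$$

By (2.2), $z^{\nu_m+1}\Omega^-U\subset\Delta\subset z^N\Omega^-U$. Hence $X\subset\Delta$, the elements of $X$ are supported in $[-N,-1]$, and $\dim X=\sum(\nu_i+1)$. The space $\mathscr N_t$ consists of the inputs whose outputs vanish at all times $\le t$.

**DEFINITION 2.3.** A *remainder of $h$ over $F$* is a map $v=h+g\circ F$ with $g:\Lambda Y\to\Lambda U$ causal. It is called *linear* if $g$ is $\mathbb R$-linear, possibly time varying. The infimum of $\operatorname{gain}_pv$ over linear remainders is denoted $\gamma_p(h,F)$, and the infimum over all remainders is denoted $\eta_p(h,F)$. The *latent gain* is

$$\lambda_p(h,F):=\max\{\|\pi^-hr\|_p: r\in X,\ \|r\|_p\le1\}.$$

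By Theorem 2.1, $\lambda_p=0$ exactly when $h$ factors causally over $F$. If a causal transfer map $h'$ is added to $h$, each of $\lambda_p,\eta_p,\gamma_p$ changes by at most $\operatorname{gain}_ph'$.

Let $f$ be an injective i/o map and $l$ a bicausal precompensator. By strict causality, the loop equation $u=v(r)-g(fu)$ has at most one solution $u\in\Lambda U$. It has the solution $u=lr$ for every $r$ exactly when $v=l+g\circ fl$. Thus the *precompensator remainders* are the remainders of $h=l$ over $F=fl$. By (2.2), $F$ and $f$ have the same latency indices. As in Theorem 7.2 of Hammer and Heymann, only causality is required of $g$. Lower bounds on the gain of course persist under further requirements, such as stability.

**LEMMA 2.4.** (i) *A map $v:\Lambda U\to\Lambda U$ is a remainder if and only if, for each $t$, the vector $(v(r)-hr)_t$ depends only on the class of $r$ modulo $\mathscr N_t$.*

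(ii) *A causal transfer map $v$ with $(vr)_{-1}=(hr)_{-1}$ for all $r\in X$ is a linear remainder.*

*Proof.* (i) Necessity is the causality of $g$. Conversely, put $g(y)_t:=(v(r)-hr)_t$ if $y$ agrees with some $Fr$ at all times $\le t$, and $g(y)_t:=0$ otherwise. This is well defined and causal. Also $g(y)\in\Lambda U$, since $g(y)_t=v(0)_t$ for $t<\operatorname{ord}y$.

(ii) By causality the equality holds for all $r\in\Delta$. Applying it to $z^{-j}r$ for $j\ge0$ gives $\pi^-(v-h)r=0$. Now use Theorem 2.1(i). □

The next proposition puts the classical results in our notation.

**PROPOSITION 2.5.** *For $1\le p\le\infty$ we have $\lambda_p\le\eta_p\le\gamma_p$. For $p=2$ and $p=\infty$ the three numbers are equal and are attained by a transfer map.*

*Proof.* If $v=h+g\circ F$ has finite gain, then $g(0)=0$. Hence $\pi^-v(r)=\pi^-hr$ for $r\in X$, which gives $\lambda_p\le\eta_p$. The inequality $\eta_p\le\gamma_p$ is clear.

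For $p=\infty$, extend each coordinate of $r\mapsto(hr)_{-1}$ from $X$ to all signals supported in $[-N,-1]$, without increase of norm. The extension has the form $r\mapsto(vr)_{-1}$ for an FIR map $v$ of gain at most $\lambda_\infty$, and Lemma 2.4(ii) applies.

For $p=2$, the map $S:r\mapsto\pi^-z^{-1}r$ is the backward shift on the square summable sequences indexed by $t<0$. It leaves $X$ invariant and commutes there with $\pi^-h$. The commutant lifting theorem extends $\pi^-h|_X$ to an operator of the same norm commuting with $S$. Such an operator is $\pi^-v$ for a causal transfer map $v$ whose gain equals that norm. We may take real parts of the coefficients, and Lemma 2.4(ii) applies again. □

## 3. Bounds on the gain of remainders.

We now bound the gaps in Proposition 2.5 for the other values of $p$.

**THEOREM 3.1.** (i) *For $1\le p\le2$,*

$$\gamma_p\le6(mN)^{2\theta}\lambda_p,\qquad\gamma_p\le11\,m^{2\theta}N^\theta\eta_p .$$

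(ii) *There are constants $C_p$, depending only on $p$, such that*

$$\eta_p\le\begin{cases}C_1\sqrt{N\ln(4mN)}\;\lambda_1,&p=1,\\ C_pN^\theta\lambda_p,&1<p<2,\\ 2(1+\lceil\log_2N\rceil)\,\lambda_p,&2<p<\infty.\end{cases}$$

*All these bounds are met by time invariant remainders.*

The proof requires three lemmas.

**LEMMA 3.2.** *For $1\le p\le2$ there is a linear FIR remainder $v$ with $\operatorname{gain}_pv\le6(mN)^\theta\lambda_2$.*

*Proof.* Take the remainder of $\ell^2$ gain $\lambda_2$ from Proposition 2.5, and multiply its $j$th coefficient by

$$2\Big(1-\frac j{2N}\Big)_+-\Big(1-\frac jN\Big)_+ .$$

Fejér means do not increase the supremum norm on the circle, so the resulting map $v$ has $\operatorname{gain}_2v\le3\lambda_2$. The coefficients with $j\le N$ are unchanged, so $v$ is a remainder by Lemma 2.4(ii). The coefficients with $j\ge2N$ vanish.

Cut an input $r$ into pieces $r^i$ supported on consecutive intervals of $2N$ instants. Each $vr^i$ has at most $4mN$ nonzero entries, whence

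$$\|vr^i\|_p\le(4mN)^\theta\|vr^i\|_2\le3(4mN)^\theta\lambda_2\|r^i\|_p .$$

At most two of the $vr^i$ are nonzero at any instant, so adding them costs a factor $2^{1-1/p}$. Finally, $2^{1-1/p}4^\theta\le2$. □

**LEMMA 3.3.** *For $1\le p\le2$ we have $\lambda_2\le\sqrt3\,m^\theta\eta_p$.*

*Proof.* Choose $\xi\in X$ with $\|\xi\|_2=1$ such that $w:=\pi^-h\xi$ has $\|w\|_2=\lambda_2$. Let $\xi^i$ and $w^i$ denote the coordinate sequences. Let $v$ be any remainder, and apply it to

$$r:=\sum_{k=1}^L\sigma_kz^{-k}\xi,$$

where the $\sigma_k$ are independent random signs. Since $z^{-k}\xi\in\mathscr N_t$ for $k>t$, Lemma 2.4(i) gives, for $0\le t\le L-N$,

$$v(r)_t=\sum_{j=1}^N\sigma_{t+j}w_{-j}+(\text{a function of }\sigma_1,\dots,\sigma_t).$$

For a symmetric random variable $Z$ and a constant $c$, convexity gives $\mathbb E|Z+c|^p\ge\mathbb E|Z|^p$. Khintchine's inequality $\mathbb E|\sum a_k\sigma_k|\ge3^{-1/2}\|a\|_2$ therefore yields

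$$\mathbb E\|v(r)_t\|_p^p\ge3^{-p/2}\sum_i\|w^i\|_2^p\ge3^{-p/2}\lambda_2^p .$$

On the other hand, $r$ is supported on at most $L+N$ instants, and at each of them

$$\mathbb E\|r_t\|_p^p\le\sum_i\|\xi^i\|_2^p\le m^{p\theta}.$$

Sum over $t$ and let $L\to\infty$. □

We recall two inequalities for real $\ell^p$ spaces. For $1<p\le2$,

$$\|a+b\|_p^2+\|a-b\|_p^2\ge2\|a\|_p^2+2(p-1)\|b\|_p^2,\tag{3.4}$$

and the reverse inequality holds for $2\le p<\infty$ (Ball, Carlen and Lieb [1994]). For $2\le p<\infty$ one also has $\|a+b\|_p^p+\|a-b\|_p^p\ge2\|a\|_p^p+2\|b\|_p^p$ (Clarkson [1936]).

**LEMMA 3.5.** *Let $1<p<\infty$, let $E_0\supset\dots\supset E_M$ be subspaces of $\mathbb R^D$, and let $\rho\in\mathbb R^D$. Denote by $\rho^t$ the point of least $\ell^p$ norm in $\rho+E_t$. For any family of integer intervals $[a,b]\subset[0,M]$ with disjoint interiors,*

$$\sum\|\rho^b-\rho^a\|_p^2\le\frac2{p-1}\|\rho\|_p^2\quad(p\le2),\qquad\sum\|\rho^b-\rho^a\|_p^p\le2^{p-1}\|\rho\|_p^p\quad(p\ge2).$$

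*Proof.* The midpoint of $\rho^a$ and $\rho^b$ lies in $\rho+E_a$, so its norm is at least $\|\rho^a\|_p$. For $p\le2$, (3.4) then gives

$$\tfrac12(p-1)\|\rho^b-\rho^a\|_p^2\le\|\rho^b\|_p^2-\|\rho^a\|_p^2 .$$

For $p\ge2$, Clarkson's inequality gives $2^{1-p}\|\rho^b-\rho^a\|_p^p\le\|\rho^b\|_p^p-\|\rho^a\|_p^p$. The numbers $\|\rho^t\|_p$ are nondecreasing and at most $\|\rho\|_p$, so summation completes the proof. □

*Proof of Theorem 3.1.* (i) For $r\in X$,

$$\|\pi^-hr\|_2\le\|\pi^-hr\|_p\le\lambda_p\|r\|_p\le(mN)^\theta\lambda_p\|r\|_2 .$$

Thus $\lambda_2\le(mN)^\theta\lambda_p$, and both bounds follow from Lemmas 3.2 and 3.3.

(ii) Suppose first that $p>1$. Let $J:=\lceil\log_2N\rceil$ and $M:=2^J$. We define $v(r)_t$ for $0\le t<M$, and use the translated definition on each of the other blocks of $M$ instants.

Let $E$ be the space of signals supported in the window $W:=[1-N,M-1]$, and let $\rho\in E$ be the restriction of $r$ to $W$. Put $E_t:=\mathscr N_t\cap E$ for $0\le t<M$, and $E_M:=0$. With $\rho^t$ as in Lemma 3.5, set

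$$v(r)_t:=\big(h(\rho-\rho^t)\big)_t .\tag{3.6}$$

On sufficiently early blocks $\rho=0$, so $v(r)\in\Lambda U$.

To see that $v$ is a remainder, add an element $\xi\in\mathscr N_t$ to $r$. We have $\operatorname{ord}\xi\ge1-N$, and the part of $\xi$ at times $\ge M$ belongs to $\mathscr N_t$. Hence the restriction $\xi'$ of $\xi$ to $W$ lies in $E_t$. Consequently $\rho^t$ is unchanged, and $v(r)_t$ increases by $(h\xi')_t=(h\xi)_t$. Lemma 2.4(i) applies.

To estimate the gain, put $\tau_{-1}(t):=t$, and for $0\le j\le J$ let $\tau_j(t)$ be the least multiple of $2^j$ exceeding $t$. Since $\tau_J(t)=M$ and $\rho^M=\rho$,

$$v(r)_t=\sum_{j=0}^J\Big(h\big(\rho^{\tau_j(t)}-\rho^{\tau_{j-1}(t)}\big)\Big)_t .$$

For fixed $j$, the nondegenerate intervals $[\tau_{j-1}(t),\tau_j(t)]$ form a family $\mathscr I_j$ of $M/2^j$ intervals with disjoint interiors. An interval $[a,b]\in\mathscr I_j$ occurs only for times $t\le a$. Moreover $\rho^b-\rho^a\in\mathscr N_a$, so the definition of $\lambda_p$, translated in time, gives

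$$\sum_{t\le a}\big\|\big(h(\rho^b-\rho^a)\big)_t\big\|_p^p\le\lambda_p^p\|\rho^b-\rho^a\|_p^p .$$

By Minkowski's inequality,

$$\Big(\sum_{t=0}^{M-1}\|v(r)_t\|_p^p\Big)^{1/p}\le\lambda_p\sum_{j=0}^J\Big(\sum_{[a,b]\in\mathscr I_j}\|\rho^b-\rho^a\|_p^p\Big)^{1/p}.\tag{3.7}$$

For $1<p<2$, Hölder's inequality and Lemma 3.5 bound the $j$th term of the last sum by

$$(M/2^j)^\theta\sqrt{2/(p-1)}\,\|\rho\|_p .$$

These bounds form a geometric progression, and $M<2N$. For $p>2$, each of the $J+1$ terms is at most $2^{1-1/p}\|\rho\|_p$.

For $p=1$, define $\rho^t$ by means of the $\ell^s$ norm, where $s:=1+1/\ln(4mN)$. The proof of (3.7) is unaffected. Since $\dim E\le4mN$, we have $\|\cdot\|_s\le\|\cdot\|_1\le e\|\cdot\|_s$ on $E$. Thus the $j$th term is at most $e\,(M/2^j)^{1/2}\sqrt{2\ln(4mN)}\,\|\rho\|_1$.

In all cases each instant lies in at most two of the translated windows, so passing from one block to all blocks costs a factor $2^{1/p}$. This proves the inequalities. Finally, $v$ commutes with $z^M$. Hence $M^{-1}\sum_{j=0}^{M-1}z^j\circ v\circ z^{-j}$ is a time invariant remainder of no greater gain. □

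A delay common to all inputs matters little, as we show next.

**LEMMA 3.8.** *If $z^{\nu_m}h$ is causal, the inequalities of Theorem 3.1 hold with $\delta+1$ in place of $N$.*

*Proof.* Put $j:=\nu_m$. Then $z^jF$ is an injective i/o map with latency indices $\nu_i-j$. The correspondence $v\mapsto v\circ z^j$ takes the remainders of $h$ over $F$ onto those of $z^jh$ over $z^jF$, and it preserves gain and linearity. If $r\in\ker\pi^-z^jF$ is supported at negative times, then $z^jr\in X$. Hence $\lambda_p(z^jh,z^jF)\le\lambda_p(h,F)$. Apply Theorem 3.1 to the new pair. □

**COROLLARY 3.9.** *For arbitrary $h$, the inequalities of Theorem 3.1 hold with $\delta+1$ in place of $N$ if their right sides are multiplied by $C\ln(\nu_m+2)$, where $C$ is an absolute constant.*

*Proof.* Let $L:=\nu_m+1$ and write $h=h'+h''$, where $h'$ consists of the first $L$ terms of $h$. The space $X$ contains all signals supported in $[-L,-1]$. So any submatrix of the block Toeplitz matrix of $h$ whose row and column times lie within $L$ consecutive instants has norm at most $\lambda_p$.

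Partition time into intervals of $L$ instants. The matrix of $h'$ is then block bidiagonal, and its diagonal blocks have norm at most $\lambda_p$. A subdiagonal block contains the entries of $h$ with row time $L+i$ and column time $j$, where $0\le i<j<L$. Sort these pairs by the highest binary digit in which $i$ and $j$ differ. Each of the $\lceil\log_2L\rceil$ classes is a direct sum of rectangular submatrices, in each of which every $i$ precedes every $j$. The times in such a rectangle lie within $L$ consecutive instants. Therefore

$$\operatorname{gain}_ph'\le\kappa\lambda_p\le\kappa\eta_p,\qquad\kappa:=1+\lceil\log_2L\rceil .$$

It follows that $\lambda_p(h'',F)\le(1+\kappa)\lambda_p$ and $\eta_p(h'',F)\le(1+\kappa)\eta_p$. Apply Lemma 3.8 to $h''$, taking $C_p\ge1$ as we may, and add $h'$ to the remainder obtained. □

## 4. Tightness of the bounds: explicit construction.

In this section $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $p$ and $m$. A single precompensator exhibits all the gaps at once.

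**THEOREM 4.1.** *Let $f$ be an injective i/o map with $\delta=\nu_1-\nu_m\ge1$. There is a bicausal FIR precompensator $l$ such that the pair $(l,fl)$ satisfies*

$$\lambda_p\asymp\delta^{1-1/p},\qquad\eta_p\asymp\delta^{1/2},\qquad\gamma_p\asymp\delta^{1/p}\qquad(1<p<2),$$

*and*

$$\lambda_1\asymp1,\qquad c\sqrt\delta\le\eta_1\le C\sqrt{\delta\ln2\delta},\qquad\gamma_1\asymp\delta .$$

For $n$ a power of two, define the Golay–Shapiro polynomials by

$$P_1=Q_1=1,\qquad P_{2n}=P_n+z^{-n}Q_n,\qquad Q_{2n}=P_n-z^{-n}Q_n .$$

Each of $P:=P_n$ and $Q:=Q_n$ has $n$ coefficients, all equal to $\pm1$, and has constant term $1$. Let a lower star denote transposition combined with the substitution of $z^{-1}$ for $z$. By induction,

$$P_*P+Q_*Q=2n.\tag{4.2}$$

*Proof of Theorem 4.1.* Let $n$ be the power of two with $n\le\delta<2n$. Put

$$x:=Pe_1+Qe_m,\qquad R:=[x,e_2,\dots,e_m],\qquad\Delta':=R\operatorname{diag}(z^{\nu_1+1},\dots,z^{\nu_m+1})\,\Omega^-U .$$

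The matrix $R$ is bicausal. Let $B$ be the matrix in (2.2) for $f$, and let $l_0$ consist of the first $N$ terms of $BR^{-1}$. Then $l_0$ is bicausal. The omitted terms map $\Delta'\subset z^N\Omega^-U$ into $\Omega^-U$, so $l_0\Delta'\subset\ker\pi^-f$.

Choose $\varepsilon>0$ so that the moduli of all scalar coefficients of $\varepsilon l_0$ have sum at most $1/2$. Then $\varepsilon l_0$ has gain at most $1/2$ for every $p$. Define

$$k:=z^{-\nu_1}e_1x_*,\qquad l:=k+\varepsilon l_0,\qquad F:=fl .$$

The entries of $k$ have order at least $\nu_1-n+1\ge\nu_m+1$, so $l$ is bicausal and FIR. By (4.2), $k$ sends the first generator $z^Nx$ of $\Delta'$ to $2nze_1$. It sends the last generator into $\Omega^-U$ and annihilates the others. Hence

$$k\Delta'\subset z\Omega^-U\subset\ker\pi^-f,\tag{4.3}$$

and so $\Delta'\subset\ker\pi^-F$. Both modules contain $\Omega^-U$ with codimension $\sum(\nu_i+1)$. They are therefore equal.

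By (4.3) and the definition of $k$,

$$\pi^-kr=\langle z^Nx,r\rangle\,ze_1\qquad(r\in X),$$

where the brackets denote the scalar product of sequences. The signal $z^Nx$ belongs to $X$ and has exactly $2n$ nonzero entries, all $\pm1$. Hölder's inequality, with equality at $r=z^Nx$, gives $\lambda_p(k,F)=(2n)^{1-1/p}$. Thus

$$\big|\lambda_p(l,F)-(2n)^{1-1/p}\big|\le\tfrac12\qquad(1\le p\le2).\tag{4.4}$$

This proves the assertions on $\lambda_p$. The upper bounds on $\eta_p$ and $\gamma_p$ follow by applying Lemma 3.8 to $k$ and adding $\varepsilon l_0$. The lower bound on $\eta_p$ follows from Lemma 3.3 and the case $p=2$ of (4.4).

It remains to bound $\gamma_p$ from below. Let $v$ be a linear remainder, and consider its scalar matrix, whose rows and columns are indexed by a time and a coordinate. The signal $\xi:=z^{N-t-1}x$ lies in $\mathscr N_t$, so $(v\xi)_t=(l\xi)_t$. The first coordinate of this vector is at least $2n-\frac12\ge n$. Hence, in row $(t,1)$, the $2n$ entries corresponding to the support of $\xi$ have moduli summing to at least $n$. By Hölder's inequality, the $p$th powers of these moduli sum to at least $2^{1-p}n$.

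For $t=1,\dots,L$, all these entries lie in at most $2(L+n)$ columns. Each column has $\ell^p$ norm at most $\operatorname{gain}_pv$. Therefore

$$2^{1-p}nL\le2(L+n)(\operatorname{gain}_pv)^p .$$

Letting $L\to\infty$ gives $\operatorname{gain}_pv\ge\frac12n^{1/p}$. □

If $\nu_m\le\nu_1/2$ and $\delta\ge1$, then $N\le3\delta$. Theorems 3.1 and 4.1 and Corollary 3.9 thus determine the worst case for each individual system.

**COROLLARY 4.5.** *Let $f$ be an injective i/o map with $\delta\ge1$ and $\nu_m\le\nu_1/2$, and let $1<p<2$. With suprema taken over all bicausal precompensators,*

$$\sup_l\frac{\eta_p}{\lambda_p}\asymp\delta^{1/p-1/2},\qquad\sup_l\frac{\gamma_p}{\eta_p}\asymp\delta^{1/p-1/2},\qquad\sup_l\frac{\gamma_p}{\lambda_p}\asymp\delta^{2/p-1}.$$

*For $p=1$ the third relation holds, and the first two hold to within a factor $\sqrt{\ln2\delta}$. If the assumption $\nu_m\le\nu_1/2$ is dropped, the lower bounds remain valid, and the upper bounds acquire a factor $\ln(\nu_m+2)$.*

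The same sequences set a limit to quantitative forms of the factorization theorem itself. The normed version of the inclusion $\ker\pi^-F\subset\ker\pi^-h$ is

$$\|\pi^-hu\|_p\le\|\pi^-Fu\|_p\quad\text{for all }u.\tag{4.6}$$

For $p=2$ and causal transfer maps of finite gain, (4.6) yields a causal factor of gain at most $1$ (Leech [2014]). For $p<2$ no constant suffices, even with one input and three outputs.

**PROPOSITION 4.7.** *Let $1\le p<2$, let $n$ be a power of two, and put $\alpha:=(2n)^{1/p}$. The maps $F:=(P,Q,\alpha z^{-n})^T$ and $h:=\alpha z^{1-n}$ satisfy (4.6). Every causal transfer map $g$ with $h=gF$ has $\operatorname{gain}_pg\ge\frac12(2n)^{2/p-1}$.*

*Proof.* Put $x:=(P,Q)^T$. By (4.2), $2nu_{-n}=\langle z^nx,\pi^-xu\rangle$. Hölder's inequality gives $2n|u_{-n}|^p\le\|\pi^-xu\|_p^p$. Adding $2n\sum_{t<-n}|u_t|^p$ to both sides gives (4.6).

If $g=(g_1,g_2,g_3)$ is causal and $h=gF$, the coefficient of $z^{1-n}$ in $g_1P+g_2Q$ is $\alpha$. The coefficient sequences of $g_1$ and $g_2$ have norms at most $\operatorname{gain}_pg$. Hölder's inequality now gives $\alpha^p\le2(2n)^{p-1}(\operatorname{gain}_pg)^p$, which implies the assertion. □

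## 5. Postcompensation and peak gain.

Let $U=Y=\mathbb R^m$, let $f$ be an injective i/o map with latency indices $\nu_i$, and let $l$ be a bicausal postcompensator. The loop $y=f(r-g(y))$ satisfies $y+fg(y)=fr$. The desired output $lfr$ is therefore obtained from $y$ by the *postcompensator remainder*

$$w=l+G\circ g,\qquad G:=lf,\qquad g\text{ causal}.\tag{5.1}$$

Let $\gamma^*$ be the infimum of the peak gain $\operatorname{gain}_\infty w$ over $\mathbb R$-linear $g$, and let $\eta^*$ be the infimum over all $g$. For precompensators the corresponding numbers coincide, by Proposition 2.5. For postcompensators they can be far apart.

**THEOREM 5.2.** (i) *For all $f$ and $l$ as above, $\gamma^*\le m\sqrt{\nu_1+1}\;\eta^*$.*

(ii) *Let $\nu\ge1$ and $f=\operatorname{diag}(z^{-\nu-1},z^{-1})$. There is an FIR postcompensator with FIR inverse for which*

$$\gamma^*\ge\nu/4,\qquad\eta^*\le8\sqrt{\nu\ln4\nu}.$$

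*The second bound is met by a time invariant feedback $g$ with finite memory and finite peak gain.*

*Proof.* (i) Put $N:=\nu_1+1$. Since $f^{-1}\Omega^-Y=\ker\pi^-f\subset z^N\Omega^-U$, we have

$$z^{-N}\Omega^-Y\subset G\Omega^-U.\tag{5.3}$$

Let $w$ be a remainder of peak gain $\beta$. Let the signal $d$ have independent random signs $d_{t,j}$ at the times $1\le t\le L$, and let it vanish elsewhere. Define

$$a^{t,j}:=\mathbb E[d_{t,j}w(d)]=lz^{-t}e_j+G\,\mathbb E[d_{t,j}g(d)].$$

The last expectation has order at least $t$, because $g$ is causal. By Bessel's inequality, $\sum_{t,j}|a^{t,j}_{s,i}|^2\le\beta^2$ for each time $s$ and coordinate $i$. Summing over $1\le s\le L+N$ and over $i$, we find a $t$ for which

$$\sum_{i,j}\sum_{s=t}^{t+N-1}|a^{t,j}_{s,i}|^2\le m\beta^2(1+N/L).$$

Let $w'$ be the FIR map whose $j$th column consists of the terms of $z^ta^{t,j}$ at the times $0,\dots,N-1$. By (5.3), the columns of $w'-l$ lie in $G\Omega^-U$, so $w'$ is a linear remainder. Its peak gain is the largest sum of the moduli of the $mN$ coefficients in one of its rows. By the Cauchy–Schwarz inequality this is at most $m\sqrt N\beta\sqrt{1+N/L}$. Let $L\to\infty$.

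(ii) Let $n$ be the power of two with $n\le\nu<2n$, and put $x:=(P,Q)^T$. The polynomials $P$ and $Q$ have constant term $1$, so (4.2) shows that they are coprime in $\mathbb R[z^{-1}]$. Hence $x$ is the first column of an FIR matrix $R$ of determinant $1$. Put $H:=(R^T)^{-1}$, choose $\varepsilon>0$ with $\operatorname{gain}_\infty(\varepsilon H)\le1/2$, and define

$$l:=H\begin{pmatrix}\varepsilon&2nz^{-\nu}\\0&\varepsilon\end{pmatrix},\qquad\text{so that}\qquad G=Hf\begin{pmatrix}\varepsilon&2n\\0&\varepsilon\end{pmatrix}.$$

Both $l$ and $l^{-1}$ are FIR. Since $R^T$ is bicausal and has first row $x^T$,

$$G\Omega^-U=\{y:\operatorname{ord}y\ge1,\ \operatorname{ord}x^Ty\ge\nu+1\}.\tag{5.4}$$

Put $b_0:=2nz^{-\nu}He_1$ and $b:=z^{-\nu}(P_*,Q_*)^T$. Then $l=\varepsilon H+b_0e_2^T$. Both vectors have positive order, and $x^Tb_0=x^Tb=2nz^{-\nu}$. By (5.4),

$$b-b_0=Ga,\qquad z^{-1}b=Ga'\tag{5.5}$$

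with $a,a'\in\Omega^-U$. These two series are finite, because the entries of $G^{-1}$ are Laurent polynomials.

Let $w$ be a linear remainder, and put $w_0:=w-\varepsilon H$. The response $y:=w_0(z^{-s}e_2)$ lies in $z^{-s}(b_0+G\Omega^-U)$. By (5.4), $(x^Ty)_{s+\nu}=2n$. Hence the entries of $y$ at the times $s+\nu-n+1,\dots,s+\nu$ have moduli summing to at least $2n$. For $s=1,\dots,L$, these entries occupy at most $2(L+n)$ rows of the matrix of $w_0$. Thus

$$2nL\le2(L+n)\operatorname{gain}_\infty w_0 .$$

Letting $L\to\infty$ gives $\operatorname{gain}_\infty w_0\ge n$, and so $\operatorname{gain}_\infty w\ge n-\frac12\ge\nu/4$.

We turn to the nonlinear feedback. Let $\omega$ be the second coordinate of the input $d$ of $w$, and let $p:=2\ln4n>2$. We define a scalar signal $u$ on the block $1\le s\le n$, and likewise on its translates by multiples of $n$. Start with $y^0:=0$. Let $u_s$ be the real number minimizing $\|y^{s-1}+u_sz^{-s}b\|_p$, and put

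$$y^s:=y^{s-1}+(u_s+\omega_s)z^{-s}b .$$

The number $u_s$ depends only on the earlier values of $\omega$ in its block. Hence $g(d):=a\omega+a'zu$ is causal and has finite memory. By (5.5), its remainder is

$$w(d)=\varepsilon Hd+b(\omega+u).\tag{5.6}$$

Write $\tilde y:=y^{s-1}+u_sz^{-s}b$. By minimality,

$$\|\tilde y\|_p\le\|y^{s-1}\|_p,\qquad\|\tilde y\|_p\le\|\tilde y-\omega_sz^{-s}b\|_p .$$

The reverse of (3.4), applied to $\tilde y$ and $\omega_sz^{-s}b$, therefore gives

$$\|y^s\|_p^2\le\|y^{s-1}\|_p^2+2(p-1)\,\omega_s^2\|b\|_p^2 .$$

Since $\|b\|_p^2=(2n)^{2/p}\le e$, we obtain, for $s\le n$,

$$\|y^s\|_\infty\le\|y^s\|_p\le2\sqrt{e\,n\ln4n}\;\|d\|_\infty .$$

The signal $b(\omega+u)$ is the sum of the signals $y^n$ of the various blocks, and at most two of these are nonzero at any instant. By (5.6),

$$\operatorname{gain}_\infty w\le\tfrac12+4\sqrt{e\,n\ln4n}\le8\sqrt{\nu\ln4\nu}.$$

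Also $|u_s|\,\|b\|_p\le2\|y^{s-1}\|_p$, so $g$ has finite peak gain. Averaging $g$ over its $n$ translates makes it time invariant and preserves all these properties. □

*Remark 5.7.* The proof contains a simple disturbance attenuation problem with the same gap. Take $\nu=n$ and consider the FIR system

$$y=b\,(\omega+z^{-1}u'),$$

which has order at most $n+1$. It has one measured disturbance $\omega$, one control $u'$ and two regulated outputs. By (5.5) and the estimate for $w_0$, every causal linear controller leaves a peak gain of at least $n$ from $\omega$ to $y$. The controller $u'=zu$ constructed above has finite memory and finite peak gain, and it achieves at most $7\sqrt{n\ln4n}$.

*Remark 5.8.* We have not determined whether the square roots of logarithms in Theorem 5.2, and in Theorems 3.1 and 4.1 for $p=1$, are needed. Nor have we determined the worst ratio $\gamma_p/\lambda_p$ for $2<p<\infty$. In that range, Theorem 3.1 shows that nonlinear precompensator remainders always come within a logarithmic factor of the latent gain.
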